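# A Short Convergence Proof for the Gauss–Newton–Secant Method for Nonlinear Least Squares Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the local convergence theorem of Argyros, Shakhno and Shunkin for the Gauss–Newton–Secant method. The hypotheses are unchanged: full column rank and a small residual at the solution, together with center and restricted Lipschitz conditions. The proof takes the inner product of the normal equations with the new error, which yields a strict contraction estimate on the whole closed convergence ball. No operator perturbation lemma or auxiliary recurrence is needed. The original radius and error bound are recovered, and the three cubic terms of that bound turn out to be unnecessary.

**Keywords:** nonlinear least squares problem; Gauss–Newton–Secant method; divided differences; local convergence; radius of convergence

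**MSC:** 65F20; 65H10; 49M15

## 1. Introduction

Fitting a nonlinear model to data leads to the minimization of $\frac12\|H(x)\|^2$ for a residual $H:\mathbb R^p\to\mathbb R^m$. For smooth $H$, the standard tool is the Gauss–Newton method [1]. If derivatives are unavailable, divided differences can replace the Jacobian [2]. If $H=F+G$ and only $F$ is smooth, one can differentiate $F$ and take a divided difference of $G$. This combination was studied for equations in [3] and for least squares problems in [4].

Argyros, Shakhno and Shunkin [5, Theorem 1] refined the analysis of [4] and obtained an explicit convergence radius and error bound. An extension to generalized Lipschitz conditions is given in [6]. The proof in [5] has four stages:

1. The matrix $A_n^TA_n$, where $A_n$ is the approximate Jacobian, is expanded about the solution and inverted by the Banach lemma.
2. The norm of $A_n$ is estimated separately, which produces cubic error terms.
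3. The resulting bound is reduced to a two-term recurrence whose coefficients sum to one.
4. Convergence is inferred from an outside result.

The last stage is written out for a related method in [7], where the radius is decreased and the recurrence is solved through its characteristic roots. A different approach to Gauss–Newton methods [8,9] rests on perturbation bounds for the pseudoinverse [10]. In [8] it leads to a condition on the residual with an extra factor $\sqrt2$, which the theorem of [5] does not have.

In this work we prove the theorem of [5] without any of these devices. We bound $\|A_nv\|$ from below by the triangle inequality and test the normal equations against the new error. This avoids both the expansion of $A_n^TA_n$ and the estimate of $\|A_n\|$. It also gives a contraction factor strictly less than one, so convergence is immediate.

The ingredients are classical. The error identity and the linearization estimates are those of [5], and for smooth problems they go back at least to [1, Section 10.2]. The lower bound is Weyl's inequality for the smallest singular value. Testing an equation against its solution is the usual energy argument, and the resulting estimate has the form familiar from linear least squares perturbation theory [10]. Our contribution is the observation that these suffice for the full theorem.

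Section 2 describes the problem and the method. Section 3 contains the theorem, its proof and two corollaries. An example follows in Section 4, and conclusions in Section 5.

## 2. Description of the Problem

Let $D\subseteq\mathbb R^p$ and $m\ge p$. We study the problem

$$\min_{x\in D}\ \tfrac12\|H(x)\|^2,\qquad H=F+G:D\to\mathbb R^m, \tag{1}$$

where $F$ is continuously differentiable and $G$ is continuous. Vectors carry the Euclidean norm and matrices the induced norm. We write $U(x^*,r)=\{x:\|x-x^*\|\le r\}$ for the closed ball.

Let $G(x,y)$ be a first-order divided difference of $G$, that is, an $m\times p$ matrix with $G(x,y)(x-y)=G(x)-G(y)$ for $x,y\in D$. Starting from $x_{-1}$ and $x_0$, the Gauss–Newton–Secant method computes

$$x_{n+1}=x_n-(A_n^TA_n)^{-1}A_n^TH(x_n),\qquad A_n=F'(x_n)+G(x_n,x_{n-1}),\qquad n\ge0. \tag{2}$$

As in [5], $G$ is assumed to be differentiable at the solution $x^*$, with $G(x^*,x^*)=G'(x^*)$. We set

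$$A_*=F'(x^*)+G(x^*,x^*)=H'(x^*),\qquad e_n=\|x_n-x^*\|.$$

## 3. Local Convergence Analysis

We first recall the Lipschitz conditions of [5].

**Definition 1.** The *center-Lipschitz conditions* hold with constants $L_0>0$ and $M_0\ge0$ if, for all $x,y\in D$,

$$\|F'(x)-F'(x^*)\|\le L_0\|x-x^*\|, \tag{3}$$

$$\|G(x,y)-G(x^*,x^*)\|\le M_0(\|x-x^*\|+\|y-x^*\|). \tag{4}$$

Given $B,\alpha>0$, put

$$K=L_0+2M_0,\qquad \varphi(r)=B(2\alpha+Kr)Kr.$$

Let $\gamma$ be the positive solution of $\varphi(r)=1$, and let $D_0=D\cap U(x^*,\gamma)$.

**Definition 2.** The *restricted Lipschitz conditions* hold with constants $L>0$ and $M\ge0$ if, for all $x,y,u\in D_0$,

$$\|F'(x)-F'(y)\|\le L\|x-y\|, \tag{5}$$

$$\|G(x,y)-G(u,x^*)\|\le M(\|x-u\|+\|y-x^*\|). \tag{6}$$

We abbreviate $N=L/2+M$. The following statement is Theorem 1 of [5], supplemented by the estimates (10).

**Theorem 1.** *In the setting of Section 2, let $x^*$ solve problem (1), let $A_*^TA_*$ be invertible, and let (3)–(6) hold. Suppose that*

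$$\|(A_*^TA_*)^{-1}\|\le B,\qquad \|A_*\|\le\alpha,\qquad \|H(x^*)\|\le\eta,\qquad BK\eta<1. \tag{7}$$

*Suppose also that $U(x^*,r_*)\subseteq D$, where $r_*$ is the unique positive zero of*

$$q(r)=B[(\alpha+Kr)Nr+K\eta]+\varphi(r)-1. \tag{8}$$

*Then, for any $x_{-1},x_0\in U(x^*,r_*)$, the iterates (2) are well defined, remain in $U(x^*,r_*)$ and converge to $x^*$. For $n\ge0$ they satisfy*

$$e_{n+1}\le C_1e_{n-1}+C_2e_n+C_3e_{n-1}e_n+C_4e_{n-1}^2e_n+C_5e_n^2+C_6e_{n-1}e_n^2+C_7e_n^3, \tag{9}$$

*where $g=B/(1-\varphi(r_*))$ and*

$$C_1=gM_0\eta,\qquad C_2=g(L_0+M_0)\eta,\qquad C_3=g\alpha M,\qquad C_4=gM_0M,$$

$$C_5=\frac{g\alpha L}{2},\qquad C_6=g\Big(L_0M+M_0M+\frac{M_0L}{2}\Big),\qquad C_7=\frac{gL(L_0+M_0)}{2}.$$

*Moreover, there is $\theta\in(0,1)$, independent of the starting points, such that for $n\ge0$*

$$e_{n+1}\le\theta\,(C_1e_{n-1}+C_2e_n+C_3e_{n-1}e_n+C_5e_n^2),\qquad e_n\le\theta^{\lceil n/2\rceil}r_*. \tag{10}$$

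**Proof.** *Step 1: the constants.* The function $q$ is strictly increasing and unbounded on $[0,\infty)$, and $q(0)<0$. So $r=r_*$ exists and is unique. Put $\sigma=B^{-1/2}$. By (7), $\sigma\|v\|\le\|A_*v\|\le\alpha\|v\|$ for all $v$, and hence $\sigma\le\alpha$. After division by $B$, the equation $q(r)=0$ reads

$$\tau:=\sigma^2-(2\alpha+Kr)Kr=(\alpha+Kr)Nr+K\eta. \tag{11}$$

The right side is positive, so $Kr<\sigma$, $\varphi(r)<1$ and $g=1/\tau$. In particular $r<\gamma$, and therefore $U:=U(x^*,r)\subseteq D_0$. Define

$$\mu=\sigma-Kr,\qquad \theta=\tau/\mu^2.$$

Then $0<\mu\le\alpha$, and $\theta<1$ because $\mu^2>\sigma^2-2\alpha Kr>\tau$.

*Step 2: one iteration.* Suppose that $x_{n-1},x_n\in U$. By (3) and (4),

$$\|A_n-A_*\|\le\delta:=(L_0+M_0)e_n+M_0e_{n-1}\le Kr.$$

The triangle inequality gives

$$\|A_nv\|\ge\mu\|v\|\qquad\text{for all }v\in\mathbb R^p. \tag{12}$$

Thus $A_n^TA_n$ is positive definite and $x_{n+1}$ is well defined. Let $d=x_n-x^*$ and

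$$\begin{aligned}w&=A_nd-H(x_n)+H(x^*)\\&=\int_0^1[F'(x_n)-F'(x^*+td)]\,d\;\mathrm dt+[G(x_n,x_{n-1})-G(x_n,x^*)]\,d.\end{aligned}$$

By (5) and (6), $\|w\|\le(Le_n/2+Me_{n-1})e_n$.

Since $x^*$ is an interior minimizer, $A_*^TH(x^*)=0$. Hence, by (2), the new error $z=x_{n+1}-x^*$ satisfies

$$A_n^TA_nz=A_n^T(A_nd-H(x_n))=A_n^Tw-(A_n-A_*)^TH(x^*).$$

Take the inner product with $z$ and apply (12):

$$\|A_nz\|^2\le\|A_nz\|\,\|w\|+\eta\delta\|z\|\le\|A_nz\|\,(\|w\|+\eta\delta/\mu).$$

It follows that $\mu\|z\|\le\|A_nz\|\le\|w\|+\eta\delta/\mu$, and so

$$\mu^2e_{n+1}\le\mu\,(Le_n/2+Me_{n-1})\,e_n+\eta\,[(L_0+M_0)e_n+M_0e_{n-1}]. \tag{13}$$

Since $\mu\le\alpha$ and $1/\mu^2=\theta g$, this implies the first inequality in (10), and hence (9).

*Step 3: convergence.* The right side of (13) is at most $(\mu Nr+K\eta)\max\{e_n,e_{n-1}\}$, and $\mu Nr+K\eta\le\tau$ by (11). Therefore

$$e_{n+1}\le\theta\max\{e_n,e_{n-1}\}.$$

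In particular $x_{n+1}\in U$. By induction, Step 2 applies for every $n\ge0$, and $e_n\le\theta^{\lceil n/2\rceil}r\to0$. $\square$

**Remark 1.** The factor $\theta<1$ also settles a boundary case. By (11),

$$C_1+C_2+(C_3+C_5)r_*+(C_4+C_6+C_7)r_*^2=g\,[K\eta+\alpha Nr_*+KNr_*^2]=1.$$

So the constant sequence $e_n\equiv r_*$ satisfies (9) with equality. Consequently, neither (9) nor the recurrence derived from it in [5] forces convergence when both starting points lie on the boundary of the ball. Decreasing the radius, as in [7], handles the open ball. Step 3 covers the closed ball stated in [5].

The convergence orders for zero residual follow directly from (13).

**Corollary 1.** *Under the hypotheses of Theorem 1 with $\eta=0$, method (2) converges with R-order at least $(1+\sqrt5)/2$. If in addition $M=0$, as for the Gauss–Newton method, the convergence is at least quadratic.*

**Proof.** Put $c=N/\mu$. Then $cr_*<1$, since $\mu Nr_*\le\tau<\mu^2$. By (13), $e_{n+1}\le c\max\{e_n,e_{n-1}\}e_n$. Induction gives $ce_n\le(cr_*)^{f_n}$, where $f_{-1}=f_0=1$ and $f_{n+1}=f_n+f_{n-1}$. The Fibonacci numbers $f_n$ grow like $((1+\sqrt5)/2)^n$, which proves the first claim. For $M=0$, (13) becomes $e_{n+1}\le Le_n^2/(2\mu)$. $\square$

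The constant $\alpha$ does not occur in (13), so it can be removed from the radius. Assume $BK\eta<1$, let $\sigma=B^{-1/2}$, and put

$$\psi(r)=(\sigma-Kr)\big(\sigma-(K+N)r\big)-K\eta.$$

On $[0,\sigma/(K+N)]$ this function decreases strictly from $\sigma^2-K\eta>0$ to $-K\eta\le0$. Let $R$ be its zero in that interval.

**Corollary 2.** *In the setting of Section 2, let $x^*$ solve (1), let $A_*^TA_*$ be invertible, and let (7) hold. Suppose that $0<r<R$, that $U(x^*,r)\subseteq D$, and that inequalities (3)–(6) hold on $U(x^*,r)$. Then, for any $x_{-1},x_0\in U(x^*,r)$, the iterates (2) are well defined, remain in this ball and converge to $x^*$. Furthermore, $R>r_*$.*

**Proof.** With $\mu=\sigma-Kr>0$, the derivation of (13) is unchanged. Since $\mu^2-(\mu Nr+K\eta)=\psi(r)>0$, the induction in Step 3 applies with $(\mu Nr+K\eta)/\mu^2<1$ in place of $\theta$.

For $r=r_*$, we have $\mu>0$ and $\mu Nr_*+K\eta\le\tau<\mu^2$. This gives $r_*<\sigma/(K+N)$ and $\psi(r_*)>0$, so $r_*<R$. $\square$

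## 4. Numerical Example

We compare the estimates on the classical extremal example for Newton's method (see, e.g., [8]).

**Example 1.** Let $p=m=1$, $D=\mathbb R$, $F(x)=x-x|x|/2$, $G\equiv0$ and $x^*=0$. We may take $B=\alpha=L_0=L=1$ and $M_0=M=\eta=0$. Then $q(r)=(3r-1)(r+2)/2$, so

$$r_*=\tfrac13,\qquad \mu=\tfrac23,\qquad g=\tfrac92,\qquad \theta=\tfrac12,\qquad R=\tfrac23.$$

Method (2) becomes

$$x_{n+1}=-\frac{x_n|x_n|}{2(1-|x_n|)}.$$

Table 1 compares the bounds at the boundary point $x_0=r_*$.

**Table 1.** Bounds on $e_1$ for $x_0=1/3$.

| Bound (9) | First bound in (10) | Bound (13) | Exact value |
|---|---|---|---|
| $1/3$ | $1/8$ | $1/12$ | $1/12$ |

Starting from $x_0=2/3$, the iterates alternate between $2/3$ and $-2/3$. For this problem, therefore, the radius $R$ cannot be increased.

## 5. Conclusions

Under its original hypotheses, the convergence theorem of [5] follows from the lower bound (12) and one inner product. The single estimate (13) gives invariance of the closed ball, convergence and the error bound. It also yields the orders of convergence for zero residual, and a larger radius whenever the Lipschitz conditions hold on the larger ball.
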